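# How Many Proofs Must a Robust Certificate Keep? Tight Bounds for Path Programs under Bounded Source Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust evidence certificate guarantees that a Horn conclusion still has a proof after any $k$ of $m$ sources are withdrawn. It does not say how many different proofs this takes. We determine the worst-case number, up to a constant factor, for every *path program*: a linear monadic Horn program with one unary or binary evidence atom per rule. These programs express two-way regular path queries. Fix the program, a budget $k\ge1$, and a bound $\Delta\ge3$ on the number of records that depend on any one source. If the program is bounded, the number of proofs is $\Theta(1)$. Otherwise it is governed by a computable invariant $\kappa\in\{0,1,\dots,\infty\}$ of the program: it is $\Theta(m^\kappa\log m)$ if $\kappa<k$, and $\Theta(m^k)$ if $\kappa\ge k$. Every value of $\kappa$ occurs. The invariant counts the irreversible inferences that remain after a derivation has been made as reversible as possible.

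## 1 Introduction

An audit archive may store derivations as well as premises. When a source is withdrawn, the auditor then looks up a stored derivation that does not depend on it. Yang (2026) calls a set of evidence records *$k$-robust* if the conclusion remains derivable after any $k$ source domains fail, and minimizes the cost of those records. The derivation may change with the withdrawal. We ask how many derivations have to be written down in advance.

With $m$ domains, one derivation per withdrawal gives $O(m^k)$. At the other extreme, $k+1$ derivations with disjoint dependencies suffice when they exist, as they do for reachability with independent edges. Yang's Proposition 1 exhibits a 1-robust certificate with no two disjoint proofs, but three overlapping proofs are enough there. This leaves open whether overlap costs a few extra proofs or forces the whole table of scenarios.

**Example 1 (One-way transfers).** Take directed paths $x_0\to\dots\to x_{n+1}$ and $y_0\to\dots\to y_{n+1}$, with transfers $x_i\to y_i$ for $1\le i\le n$. The conclusion is that $x_0$ reaches $y_{n+1}$. Domain $i$ supplies the two edges $x_i\to x_{i+1}$ and $y_{i-1}\to y_i$. Withdrawing it leaves exactly one route, which uses the $i$th transfer. The evidence is 1-robust, yet it needs $n$ proofs.

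The closest earlier notion is the *survivable path set* of Parandehgheibi, Lee, and Modiano (2013), a family of network paths of which one survives any single physical failure. They study the hardness and approximability of finding a smallest such family. Replacement-path coverings (Weimann and Yuster 2013) preserve paths with a bounded number of edges. For recursive queries, Thapa and Staab (2026) study minimal supports, while Bodirsky, Semanišinová, and Lutz (2023) and Amarilli et al. (2024) study the complexity of destroying all supports. To our knowledge, the worst-case number of supports needed to witness robustness has not been classified.

Our upper bound rewrites each derivation as a walk in a sparse graph, with all but $\kappa$ of its steps undirected. We enumerate the one-way steps and sample the rest. Our lower bound turns each unavoidable one-way step into a copy of Example 1.

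The contributions are: (1) a computable invariant $\kappa$ of path programs; (2) a construction using $O(m^\kappa\log m)$ proofs when $\kappa$ is finite, for every fixed budget and fixed number of records per source; and (3) lower bounds that settle the growth rate for every path program and every fixed budget, once a source may supply three records.

## 2 Preliminaries

### 2.1 Path programs and counterinterpretations

**Definition 1 (Path program).** A path program $\Pi$ has a finite set $Q$ of unary derived predicates, including distinct predicates $\mathit{start}$ and $\mathit{goal}$. Its finitely many rules have the forms

$$p'(y)\leftarrow p(x),E(x,y);\qquad p'(y)\leftarrow p(x),E(y,x);\qquad p'(x)\leftarrow p(x),A(x),$$

where $p,p'\in Q$ and $E,A$ are evidence predicates. The fact $\mathit{start}(x)$ is trusted for every constant $x$, and the target $q$ follows from any fact $\mathit{goal}(x)$.

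A *database* is a finite set of evidence facts. A *record* asserts one such fact, and several records may assert the same fact. A *support* is a set of records whose facts entail $q$. The program is *bounded* if the sizes of its minimal supports are bounded by a constant.

Let $K$ be the set of *types*, the subsets of $Q$ that contain $\mathit{start}$ and omit $\mathit{goal}$. We regard $K$ as a database. It contains $E(a,b)$ when giving types $a,b$ to the two arguments of an $E$-fact violates no rule, and likewise for $A(a)$. A homomorphism into $K$ is then exactly a rule-closed interpretation that avoids the goal. The closed-counterinterpretation test (Yang 2026, Lemma 1) therefore becomes

$$\text{a database entails }q\iff\text{it has no homomorphism to }K.\tag{1}$$

This is a standard template construction for monadic programs (Feder and Vardi 1998).

We compose relations from left to right by juxtaposition, and write $SR$ for the image of a set $S$ under a relation $R$. A *word* consists of *steps* $E,E^-$ and *tests* $A$. Let $[E]$ be the relation $E$ on $K$, let $[E^-]$ be its inverse, and let $[A]$ be the identity restricted to $A$. Extend $[\cdot]$ to words by composition. A homomorphism maps the endpoints of any walk spelling $w$ to a pair in $[w]$. Conversely, every pair in $[w]$ extends to a homomorphism on a *copy* of $w$, meaning a path that spells $w$ and has fresh interior constants.

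A *gadget* is a database with one or two distinguished constants, which may coincide. It *defines* the set of images of these constants under homomorphisms to $K$. Definable relations are closed under composition, inverse, intersection, projection, and restriction to definable sets.

The *derivation graph* $G$ of a record set has vertices $(x,p)$, for constants $x$ and $p\in Q$, and two further vertices $s,t$. Each pair of a record and a rule using its predicate gives one arc, labelled by the corresponding letter. Unlabelled arcs lead from $s$ to every $(x,\mathit{start})$ and from every $(x,\mathit{goal})$ to $t$. The records entail $q$ exactly when $G$ has an $s$–$t$ path. The word of every $s$–$t$ walk has empty relation.

**Definition 2 (Rail).** A rail is a word $v$ that contains a step and satisfies $[v][v]=[v]$. Its *core* is $K_v=\{a:(a,a)\in[v]\}$.

The core is definable, by identifying the endpoints of a copy of $v$. Reading $v$ backwards gives a rail with the inverse relation and the same core. A copy of $v$ is *cut* if one of its step facts is missing.

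**Lemma 1 (Properties of rails).**

(a) If $v$ is a rail and $(a,b)\in[v]$, then some $c\in K_v$ has $(a,c),(c,b)\in[v]$.

(b) Every pair in $K_v\times K_v$ extends to a homomorphism on a cut copy of a rail $v$.

(c) There is a constant $r=r(\Pi)$ such that, whenever a walk in $G$ is divided into $r$ pieces whose $r+1$ endpoints are distinct, some block of consecutive pieces spells a rail.

*Proof.* (a) Since $[v]=[v]^{|K|+2}$, there is a chain of $|K|+2$ pairs of $[v]$ from $a$ to $b$. Take for $c$ a type that repeats in its interior.

(b) Let $a,b\in K_v$. Before the missing fact, use a homomorphism witnessing $(a,a)\in[v]$. After it, use one witnessing $(b,b)\in[v]$.

(c) Any $|Q|+2$ consecutive pieces contain a step. Otherwise their $|Q|+1$ interior endpoints would be distinct vertices $(x,p)$ with the same $x$. Group the pieces into blocks of this size, and colour each pair of block boundaries by the relation of the word between them. For large $r$, Ramsey's theorem gives a monochromatic triangle, and its colour is idempotent. $\square$

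### 2.2 Relation to symmetric Datalog and fault-tolerant reachability

Reversible derivations are the subject of symmetric Datalog (Egri, Larose, and Tesson 2007). Their connection with the zigzag $UU^{-1}U$ of a relation $U$ appears in the work of Dalmau and Larose (2008) and Bodirsky and Starke (2025). We measure how many such zigzags can individually destroy a derivation.

Our sampling step is cycle-space sampling (Pritchard and Thurimella 2011), which Dory and Parter (2021) applied to connectivity under faults. For plain undirected reachability, a logarithmic upper bound follows quickly from that technique, and we do not count it as a contribution. We also use the following theorem.

**Fact 1 (Baswana, Choudhary, and Roditty 2018).** For every digraph, source $s$, and integer $f\ge1$, there is a subgraph with all in-degrees at most $2^f$ in which, after the deletion of any at most $f$ arcs, the same vertices are reachable from $s$ as in the full digraph.

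Parallel arcs are accommodated by subdividing them.

## 3 Proof Covers

### 3.1 Domains, load, and the covering objective

We use Yang's failure model. Each record $e$ has a dependency set $\gamma(e)\subseteq D$, and it *survives* a withdrawal $F\subseteq D$ if $\gamma(e)\cap F=\varnothing$. A record with $\gamma(e)=\varnothing$ is *protected*. A withdrawal is *admissible* if $|F|\le k$. A record set $C$ is *$k$-robust* if its surviving records entail $q$ under every admissible withdrawal. Its *load* is the largest number of records that depend on a single domain.

**Definition 3 (Proof cover).** A proof cover of a $k$-robust set $C$ is a family of supports contained in $C$ such that, under each admissible withdrawal, all records of some member survive. Let $\pi_{\Pi,k,\Delta}(m)$ be the maximum size of a smallest proof cover, over all $k$-robust record sets with $m$ domains and load at most $\Delta$.

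A packing of $k+1$ domain-disjoint supports is a proof cover. Throughout, asymptotic constants may depend on $\Pi$, $k$, and $\Delta$.

### 3.2 A program-level characterization

**Definition 4 (Barrier).** A barrier $(X,v,Y)$ consists of a rail $v$ and nonempty definable sets $X,Y\subseteq K_v$ with $X[v]\cap Y=\varnothing$.

**Definition 5 (Switch number).** A *link* between rails $v,w$ is a definable relation $U$ satisfying

$$U=[v]U[w]\cap(K_v\times K_w).$$

A *switch chain* of length $j\ge1$ consists of links $U_1,\dots,U_j$ and definable binary relations $M_0,\dots,M_j$ such that

$$M_0U_1M_1\cdots U_jM_j=\varnothing,\tag{2}$$

while replacing any single $U_i$ by $U_iU_i^{-1}U_i$ makes the product nonempty. The *switch number* $\kappa=\kappa(\Pi)$ is the supremum of the lengths of switch chains, or $0$ if there are none.

A chain can be shortened by absorbing its last link into the last relation $M$.

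**Example 2 (Directed reachability).** Consider the rules

$$p(x)\leftarrow\mathit{start}(x),\mathit{Src}(x);\qquad p(y)\leftarrow p(x),E(x,y);\qquad \mathit{goal}(x)\leftarrow p(x),\mathit{Tgt}(x).$$

A type is a truth value for $p$, and $[E]$ is the order $\le$ on $\{0,1\}$. Thus $E$ is a rail and $[E]$ is a link. The product $[\mathit{Src}][E]^j[\mathit{Tgt}]$ is empty, whereas $[E][E]^{-1}[E]$ is the full relation. Hence $\kappa=\infty$.

**Theorem 1 (Growth of proof covers).** For every path program $\Pi$ and all fixed $k\ge1$ and $\Delta\ge3$,

$$\pi_{\Pi,k,\Delta}(m)=\begin{cases}\Theta(1)&\text{if $\Pi$ is bounded},\\ \Theta(m^{\kappa}\log m)&\text{if $\Pi$ is unbounded and }\kappa<k,\\ \Theta(m^k)&\text{if $\Pi$ is unbounded and }\kappa\ge k.\end{cases}$$

Boundedness is decidable and $\kappa$ is computable.

The bound $O(m^k)$ is immediate. The rest follows from the next two propositions and Theorems 2 and 3.

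### 3.3 Boundedness and computability

**Proposition 1 (Bounded programs).** A path program is unbounded if and only if it has a barrier. If it is bounded, then $\pi_{\Pi,k,\Delta}(m)=O(1)$.

*Proof.* Given a barrier, place $g\ge1$ copies of $v$ in series and attach gadgets for $X$ and $Y$ at the two ends. Call this database a *guard* of length $g$. By (1) it entails $q$. By Lemma 1(b), it ceases to do so when any copy is cut. Hence its supports have at least $g$ records.

Conversely, suppose there is no barrier. On a simple $s$–$t$ path of $G$, take a shortest subpath whose word has empty relation. Its records form a support by (1). If it had at least $r+2$ arcs, Lemma 1(c) would split it into three nonempty subpaths spelling $u,v,u'$, with $v$ a rail. By minimality, $[uv]$ and $[vu']$ are nonempty. By Lemma 1(a), so are

$$X=K[uv]\cap K_v,\qquad Y=\operatorname{dom}[vu']\cap K_v.$$

Since $[uv][v][vu']=\varnothing$, these would form a barrier. So minimal supports have at most $r+1$ records.

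For a bounded program, build a search tree whose nodes are sets $W$ of at most $k\Delta$ records, with root $\varnothing$. If $C\setminus W$ entails $q$, store one minimal support inside it, and branch by adding one record of that support to $W$. The tree has constant size. Given an admissible withdrawal, descend by adding an invalidated record of the stored support for as long as one exists. At most $k\Delta$ records are invalidated, so the descent ends at a surviving support. $\square$

**Proposition 2 (Computability).** The existence of a barrier is decidable, and $\kappa$ is computable.

*Proof.* A relation with $n\ge1$ tuples is definable exactly when it is defined by the direct power $K^n$ with its columns as distinguished constants (cf. Geiger 1968). Indeed, any defining gadget maps into that power, and the projections supply all $n$ tuples. The relations of words containing a step form a computable finite set. So we can list the rail relations, the barriers, and the nonempty links.

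Form a finite digraph on pairs of subsets of $K$. Draw an arc from $(S,T)$ to $(S',T')$ if some definable $M$ and link $U$ satisfy

$$S'=SMU,\qquad T=T'(MU)^{-1},\qquad SMUU^{-1}U\cap T'\ne\varnothing.$$

In (2), record after each link the range of the prefix and the domain of the suffix. This shows that switch chains of length $j$ correspond to walks of length $j$ from $(K,\varnothing)$ to a pair with definable second component. The supremum of these lengths is computable. $\square$

## 4 Constructing Small Covers

### 4.1 Making derivations reversible

An *itinerary* on an integer interval $[i,j]$ is a walk from $i$ to $j$ that stays in the interval and moves by $\pm1$. An *elementary unfolding* replaces a nonempty subwalk $\rho$ by $\rho\rho^{-1}\rho$. An *unfolding* is the result of zero or more such replacements. The next lemma is a form of the mountain-climbing theorem, and its parity argument is classical (see Goodman, Pach, and Yap 1989).

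**Lemma 2 (Common unfolding).** Any two itineraries on the same interval have a common unfolding.

*Proof.* We first show that every itinerary is an unfolding of the monotone one. Split a nonmonotone itinerary into maximal monotone runs. Since it stays in the interval, its first run is at least as long as the second, and its last run is at least as long as the one before. A shortest interior run is therefore no longer than either neighbour, so it is the middle of a subwalk $\rho\rho^{-1}\rho$. Contract this subwalk to $\rho$ and use induction.

Now let $\sigma,\sigma'$ be itineraries on $[i,j]$, indexed by $[0,n]$ and $[0,n']$. Extend both to begin at $i-1$ and end at $j+1$. Consider the graph on index pairs $(x,y)$ with $\sigma(x)=\sigma'(y)$, where two pairs are adjacent if both coordinates differ by one. The corners $(-1,-1)$ and $(n+1,n'+1)$ have degree one. Every other vertex has degree $uu'+(2-u)(2-u')$, where $u,u'$ count the upward neighbours in the two itineraries. This number is even, so a simple path joins the corners.

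Dropping the ends of that path gives itineraries $\varphi$ on $[0,n]$ and $\varphi'$ on $[0,n']$ with $\sigma\circ\varphi=\sigma'\circ\varphi'$. By the first paragraph, applied to $\varphi$ and $\varphi'$, this walk is an unfolding of both $\sigma$ and $\sigma'$. $\square$

Consider a word $u_0v_1u_1\cdots v_pu_p$ with empty relation, where $p\ge1$ and each $v_i$ is a rail. Put

$$I=K[u_0v_1]\cap K_{v_1},\qquad T=\operatorname{dom}[v_pu_p]\cap K_{v_p},$$

$$N_i=[v_iu_iv_{i+1}]\cap(K_{v_i}\times K_{v_{i+1}})\quad(1\le i<p).$$

**Lemma 3 (Few one-way steps).** There are sets $S_i\subseteq K_{v_i}$ with $I\subseteq S_1$, $S_p\cap T=\varnothing$, and $S_iN_i\subseteq S_{i+1}$ for all $i<p$, such that $S_{i+1}N_i^{-1}\subseteq S_i$ fails for at most $\kappa$ indices $i$.

*Proof.* View the cores as layers $1,\dots,p$ of an undirected graph with edge sets $N_i$. For a walk $\sigma$ on the layer indices, let $N_\sigma$ be the corresponding product of relations $N_i$ and $N_i^{-1}$. Write $N_{i,j}$ for the relation of the monotone itinerary on $[i,j]$. Write $\widetilde N_{i,j}$ for the union of $N_\sigma$ over all itineraries on $[i,j]$. Thus $\widetilde N_{i,j}$ expresses connectivity from layer $i$ to layer $j$ within those layers.

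Unfolding can only enlarge $N_\sigma$. Since $\widetilde N_{i,j}$ is finite, repeated use of Lemma 2 shows:

$$\text{every itinerary on }[i,j]\text{ has an unfolding }\sigma\text{ with }N_\sigma=\widetilde N_{i,j}.\tag{3}$$

*Choosing the sets.* Put $j_0=1$ and $I_0=I$. We maintain the invariant

$$I_tN_{j_t,p}\cap T=\varnothing.\tag{4}$$

It holds initially because rails are idempotent and the whole word has empty relation. In round $t\ge1$, let $j_t$ be the least $j$ with $j_{t-1}<j\le p$ such that

$$I_{t-1}\widetilde N_{j_{t-1},j}\,N_{j,p}\cap T\ne\varnothing.\tag{5}$$

Stop if there is no such $j$. Otherwise set

$$A_t=\widetilde N_{j_{t-1},\,j_t-1}\,N_{j_t-1},\qquad I_t=I_{t-1}A_t.$$

Condition (5) fails at $j=j_t-1$, either by minimality or by the previous invariant. So (4) is maintained.

Suppose that $\ell$ rounds are completed, and put $j_{\ell+1}=p+1$. For $j_t\le i<j_{t+1}$, let $S_i$ consist of the points of layer $i$ that are connected to $I_t$ within layers $j_t,\dots,j_{t+1}-1$. Both inclusions hold inside each such stretch. Between stretches, $S_{j_t-1}N_{j_t-1}=I_t\subseteq S_{j_t}$. The stopping condition, or (4) if $j_\ell=p$, gives $S_p\cap T=\varnothing$. It remains to prove $\ell\le\kappa$, and we may assume $\ell\ge1$.

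*Extracting a switch chain.* By (4), the set $IA_1\cdots A_\ell N_{j_\ell,p}$ misses $T$. It meets $T$ if any one $A_t$ is replaced by $\widetilde N_{j_{t-1},j_t}$. This follows from (5), since each later factor $A_{t'}$ contains $N_{j_{t'-1},j_{t'}}$.

By (3), $A_t$ is the relation of an itinerary $\sigma_t^0$ on $[j_{t-1},j_t]$. Again by (3), elementary unfoldings lead through $\sigma_t^1,\sigma_t^2,\dots$ to an itinerary $\sigma_t^{n_t}$ with relation $\widetilde N_{j_{t-1},j_t}$. Choose a coordinatewise maximal vector $(d_1,\dots,d_\ell)$, with $0\le d_t\le n_t$, such that

$$I\,N_{\sigma_1^{d_1}}\cdots N_{\sigma_\ell^{d_\ell}}\,N_{j_\ell,p}\cap T=\varnothing.\tag{6}$$

By the preceding paragraph and monotonicity, $d_t<n_t$ for every $t$. Let $\rho_t$ be the subwalk of $\sigma_t^{d_t}$ that is unfolded next, and put $U_t=N_{\rho_t}$. By maximality, replacing this occurrence of $U_t$ by $U_tU_t^{-1}U_t$ makes (6) false.

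Each $U_t$ is a link. Indeed, by idempotence, $N_i$ is unchanged within the cores when composed with $[v_i]$ on the left or $[v_{i+1}]$ on the right. The same holds for $N_i^{-1}$ and the reversed rails. Apply this to the first and last factors of $N_{\rho_t}$.

The other factors in (6), with $I$ and $T$ read as partial identities, are definable and group into $M_0,\dots,M_\ell$. This is a switch chain of length $\ell$. $\square$

### 4.2 A sparse graph of inferences

Fix a $k$-robust record set with $m$ domains and load at most $\Delta$. An arc of its derivation graph $G$ is *fragile* if it comes from an unprotected record. There are $O(m)$ fragile arcs, and an admissible withdrawal invalidates at most a constant number $f$ of them.

Keep only the vertices $s,t$ and the endpoints of fragile arcs, and keep the fragile arcs. Whenever a path of nonfragile arcs leads from one kept vertex to another, add a single arc representing one such path, together with its word and records. Apply Fact 1 from $s$, and then to the reverse of the result from $t$.

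We obtain a digraph $H$ with $O(m)$ vertices and all in-degrees and out-degrees at most $2^f$. Under every admissible withdrawal, $H$ has a surviving simple $s$–$t$ path.

For a path $P$ of $H$, write $[P]$ for the relation of its word. An *anchor* is a path $P$ with at most $r$ arcs that spells a rail, and $K_P$ denotes its core.

Define a mixed graph $\Gamma$ with vertices $s^*$, $t^*$, and $(P,S)$ for all anchors $P$ and sets $S\subseteq K_P$. Each edge has a *carrier*, which is a path of $H$ with at most $2r$ arcs. Below, $P,P'$ are anchors and $W$ is a possibly empty path.

1. A carrier $W$ with $[W]=\varnothing$ gives an undirected edge between $s^*$ and $t^*$.
2. A carrier $WP$ gives an undirected edge between $s^*$ and $(P,S)$ whenever $K[WP]\cap K_P\subseteq S$.
3. A carrier $PW$ gives an undirected edge between $(P,S)$ and $t^*$ whenever $S\cap\operatorname{dom}[PW]=\varnothing$.
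4. For a carrier $PWP'$, put $N=[PWP']\cap(K_P\times K_{P'})$. It gives an edge from $(P,S)$ to $(P',S')$ whenever $SN\subseteq S'$. This edge is undirected if also $S'N^{-1}\subseteq S$, and *one-way* otherwise.

A withdrawal *damages* an edge if it invalidates a record of the carrier. Since $H$ has bounded degree, each of its arcs lies in the carriers of $O(1)$ edges. Hence $\Gamma$ has $O(m)$ edges, and an admissible withdrawal damages at most a constant number $b$ of them.

**Lemma 4 (Soundness and completeness).** The records carried by any $s^*$–$t^*$ walk in $\Gamma$ form a support. Every admissible withdrawal leaves an undamaged $s^*$–$t^*$ walk with at most $\kappa$ one-way steps.

*Proof.* Suppose that the facts carried by a walk had a homomorphism $h$ to $K$. Each anchor $P$ on the walk runs between two constants $x,y$. By Lemma 1(a), fix $c_P\in K_P$ with $(h(x),c_P),(c_P,h(y))\in[P]$. Call $(P,S)$ true if $c_P\in S$. Call $s^*$ true and $t^*$ false.

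The walk has no edge of type 1, since $h$ exists. Both ends of a type 2 edge are true, and both ends of a type 3 edge are false. On a type 4 edge we have $(c_P,c_{P'})\in N$. Truth therefore passes forwards along it, and also backwards if it is undirected. So truth propagates from $s^*$ to $t^*$, a contradiction. By (1), the records form a support.

For the second claim, take a surviving simple $s$–$t$ path in $H$. If it has fewer than $r$ arcs, it carries an edge of type 1. Otherwise divide it into windows of $r$ arcs and a shorter remainder. By Lemma 1(c), choose an anchor $P_i$ in each window. The sets of Lemma 3 give the walk $s^*,(P_1,S_1),\dots,(P_p,S_p),t^*$. Its carriers are subpaths of the surviving path with at most $2r$ arcs each. $\square$

### 4.3 Sampling the reversible stretches

**Theorem 2 (Upper bound).** If $\kappa<\infty$, then $\pi_{\Pi,k,\Delta}(m)=O(m^\kappa\log m)$ for all fixed $k,\Delta\ge1$.

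*Proof.* A *plan* is a sequence of at most $\kappa$ one-way edges that can be completed to an $s^*$–$t^*$ walk using undirected edges. There are $O(m^\kappa)$ plans. Each leaves at most $\kappa+1$ gaps to fill.

For a gap from $z$ to $z'$, the sets of undirected edges with boundary $z+z'$ modulo 2 form a nonempty affine space over $\mathbb F_2$. Every member contains a $z$–$z'$ path. A *trial* for a plan chooses a uniform member for each gap, independently. By Lemma 4, the records carried by the plan and the chosen edges form a support.

Fix an admissible withdrawal, and take the plan of the undamaged walk in Lemma 4. Within each gap, avoiding the damaged edges imposes at most $b$ linear equations. They are consistent, because an undamaged path exists. So a trial for this plan survives with probability at least $\varepsilon=2^{-b(\kappa+1)}$.

Run $\lceil\varepsilon^{-1}(k\ln(m+1)+1)\rceil$ independent trials for every plan. A given withdrawal is then left uncovered with probability at most $e^{-1}(m+1)^{-k}$. There are at most $(m+1)^k$ admissible withdrawals, so some outcome is a proof cover. $\square$

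## 5 Matching Lower Bounds

### 5.1 Ladders and necklaces

Gadgets below have fresh interior constants and one record per fact. A domain *controls* a copy of a rail if one designated step record of that copy depends on it. All other records are protected.

**Ladders.** Let $U$ be a link between rails $v,w$ with $UU^{-1}U\ne U$. Then $U$ is not contained in the identity, so its gadget has two distinct distinguished constants.

Take constants $x_0,\dots,x_{n+1}$ and $y_0,\dots,y_{n+1}$. Join consecutive $x$'s by copies of $v$ and consecutive $y$'s by copies of $w$. For $1\le i\le n$, place a gadget for $U$ on $(x_i,y_i)$. Domain $i$ controls the copy from $x_i$ to $x_{i+1}$ and the copy from $y_{i-1}$ to $y_i$. The endpoints of this *ladder* are $x_0$ and $y_{n+1}$.

**Lemma 5 (Ladder behaviour).**

(a) Every pair in $U$ extends to a homomorphism on the intact ladder.

(b) After one domain is withdrawn, every homomorphism maps the endpoints to a pair in $[v]U[w]$.

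(c) After two domains are withdrawn, every pair in $UU^{-1}U$ extends to a homomorphism.

*Proof.* For (a), give all $x_i$ the first type of the pair and all $y_i$ the second. These types lie in the respective cores. For (b), withdrawing domain $i$ leaves $v^i$, a gadget for $U$, and $w^{n+1-i}$ in series.

For (c), let the domains be $i<i'$, and let $(a,b'),(a',b'),(a',b)\in U$. Assign $a$ to $x_0,\dots,x_i$ and $a'$ to the other $x$'s. Assign $b'$ to $y_0,\dots,y_{i'-1}$ and $b$ to the other $y$'s. Every gadget for $U$ receives one of the three listed pairs. Along the rails, types change only across cut copies, which Lemma 1(b) allows. $\square$

**Necklaces.** A necklace over a rail $v$ consists of $g\ge2$ *beads* in series. Each bead has two parallel branches, numbered 0 and 1, and each branch consists of $g$ copies of $v$. For every ordered pair $(i,i')$ of distinct beads there is one domain. It controls copy $i'$ on branch 0 of bead $i$, and copy $i$ on branch 1 of bead $i'$. Withdrawing one domain leaves an intact branch in every bead.

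### 5.2 Composing the gadgets

**Theorem 3 (Lower bound).** Let $\Pi$ be an unbounded path program and let $k\ge1$. Then $\pi_{\Pi,k,3}(m)$ is $\Omega(m^k)$ if $\kappa\ge k$, and $\Omega(m^\kappa\log m)$ otherwise.

*Proof.* Let $j=\min(k,\kappa)$, $n=\lfloor m/k\rfloor$, and $g=\lfloor\sqrt n\rfloor$, with $m$ large.

*The main component.* If $j=0$, choose any barrier $(X,v,Y)$. Take a necklace over $v$ and attach gadgets for $X$ and $Y$ at its ends.

If $j\ge1$, choose a switch chain of length $j$, where $U_i$ links the rails $v_i,w_i$. Restrict the range of each $M_{i-1}$ to $K_{v_i}$ and the domain of each $M_i$ to $K_{w_i}$, for $1\le i\le j$. This changes none of the products in Definition 5. Put

$$X=KM_0,\qquad v=v_1,\qquad Y=\operatorname{dom}(U_1M_1\cdots U_jM_j).$$

Both sets are nonempty, because replacing $U_1$ by its zigzag makes (2) nonempty. The link property and (2) give $X[v]\cap Y=\varnothing$, so they form a barrier. Connect in series a gadget for $M_0$, a ladder for $U_1$, a gadget for $M_1$, and so on up to $M_j$. If $j<k$, insert a necklace over $v$ just before the first ladder.

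*Robustness.* The domains of each ladder form a *group*, and so do those of the necklace, if present. Add groups consisting of one new domain until there are exactly $k$ groups. This uses at most $kn\le m$ domains. Pad with unused domains to reach $m$.

For each group, add as a separate component a guard from Proposition 1, with one copy of $v$ controlled by each domain of the group. The load is now at most three.

An admissible withdrawal that misses some group leaves that group's guard intact, and the guard entails $q$. Every other admissible withdrawal is *balanced*: it contains exactly one domain from each group. After a balanced withdrawal, the necklace still contains a path spelling a positive power of $v$, and Lemma 5(b) applies to every ladder. A homomorphism on the main component would contradict the barrier if $j=0$. If $j\ge1$, it would contradict (2), by the link property and the restrictions on the $M_i$. So the record set is $k$-robust.

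*Counting supports.* A balanced withdrawal cuts every guard, and cut guards have homomorphisms to $K$. So if a support survives a balanced withdrawal, its part in the main component has no homomorphism.

Such a support cannot avoid two domains of the same ladder. To see this, take a sequence of types witnessing that (2) becomes nonempty when that ladder's link is replaced by its zigzag. Extend it over that ladder by Lemma 5(c), over the other ladders by Lemma 5(a), and over the necklace by a constant core type. This would be a homomorphism.

Thus each support serves at most one of the $n^j$ ways to choose a domain from every ladder. If $j=k$, this proves the theorem.

Suppose $j<k$, and fix one of these $n^j$ choices. A support $S$ that serves it contains, in each bead, all designated records of at least one branch. Otherwise some bead has both branches cut. We could then use a type in $X$ before the cuts and a type in $Y$ after them, and obtain a homomorphism from Lemmas 1(b) and 5(a).

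Let $\chi_S(i)\in\{0,1\}$ name such a branch of bead $i$. If $S$ survives the necklace domain $(i,i')$, then $\chi_S(i)=1$ and $\chi_S(i')=0$. The members of a cover that serve the fixed choice therefore assign distinct binary vectors to the $g$ beads. There must be at least $\log_2 g$ such members. In total the cover has at least $n^j\log_2 g=\Omega(m^\kappa\log m)$ members. $\square$

This completes the proof of Theorem 1.

Each record in this construction depends on at most one domain. Protected records are also inessential: there are $O(m)$ of them, and each can be replaced by $k+1$ replicas with private domains. For $k=1$ the guard is unnecessary, so Theorem 1 then holds for $\Delta=2$ as well.

### 5.3 Every growth rate occurs

Let $\Pi_j$ describe journeys through undirected networks $L_0,\dots,L_j$, joined by directed transfers $J_1,\dots,J_j$. A source fact derives $p_0$. The predicate $p_i$ propagates in both directions along $L_i$, and a $J_i$-fact takes $p_{i-1}$ forwards to $p_i$. The goal follows from $p_j$ at a target.

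**Corollary 1 (All switch numbers).** For every $j\ge0$, the program $\Pi_j$ is unbounded and has $\kappa=j$.

*Proof.* Long $L_0$-paths show that it is unbounded. Each $L_i$ is a rail, and each $[J_i]$ is a link whose zigzag is the full relation. For $j\ge1$, the product $[\mathit{Src}][J_1]\cdots[J_j][\mathit{Tgt}]$ is therefore a switch chain. So $\kappa\ge j$.

For the converse, the $O(m)$ arcs of $H$ represent paths containing at most $j$ transfers each. Every admissible withdrawal thus leaves a route whose $j$ transfers come from one fixed pool of size $O(m)$. Enumerate these transfers, and sample the gaps in the undirected networks as in Theorem 2. Here source and target records are treated as edges at $s$ and $t$, and a withdrawal damages at most $k\Delta$ edges. This gives covers of size $O(m^j\log m)$ for every fixed $k$ and $\Delta$. Theorem 3 with $k=j+1$ now yields $\kappa\le j$. $\square$

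Directed reachability shows the effect of correlation most sharply. With independent records, Menger's theorem gives a cover of at most $k+1$ proofs, as in Yang's Proposition 5. With three records per source, Example 2 and Theorem 1 show that the worst case is $\Theta(m^k)$.

## 6 Conclusion

For every path program, fixed budget, and fixed load of at least three, we determined the worst-case number of proofs that a robust certificate must keep, up to a constant factor. Bounded programs need a constant number. For unbounded programs, each irreversible inference costs a factor of $m$ and all reversible reasoning together costs one factor of $\log m$, until the scenario bound $m^k$ is reached.

The upper bounds also hold at load one, and at load two with $k\ge2$, but we have not classified those cases. Rules that join several derived premises remain open as well, as does minimizing evidence cost and cover size together.
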